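\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Optimal hardness of approximating failure probabilities and max-linear models from pairwise tail dependence coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recent approach to multivariate extremes summarizes a $d$-dimensional random vector by its tail pairwise dependence matrix (TPDM), fits a max-linear model to this matrix, and computes failure probabilities from the fit. We determine the worst-case accuracy that polynomial-time methods of this kind can achieve, assuming $\mathrm P\ne\mathrm{NP}$. The extremal coefficient cannot be bounded from above within a factor $cd$, for some constant $c>0$, even when the TPDM determines it exactly. We also find the optimal order of the factor for sums, for every rational tail index. No efficient algorithm fits a max-linear model that matches every entry of a TPDM within a factor $d^{1-\eps}$. A factor $d$ is elementary both for the extremal coefficient and for the fit. Finally, deciding whether the decomposition algorithm of Kiriliouk and Zhou has an exact path is NP-complete. Even when such a path exists, no efficient algorithm matches the off-diagonal entries while inflating the diagonal by at most $d^{1-\eps}$.
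\end{abstract}

\section{Introduction}

Risk assessment often requires the probability that a heavy-tailed random vector $X$ falls in a remote failure region. When the dimension $d$ is large, it is attractive to base this calculation on pairs of components. The tail pairwise dependence matrix (TPDM) of Larsson and Resnick (2012) and Cooley and Thibaud (2019) is designed for this purpose. Every TPDM is completely positive, that is, of the form $BB^T$ with $B\ge0$. Every such decomposition defines a max-linear model, in which failure probabilities are easy to evaluate.

Kiriliouk and Zhou (2022) turned this into a practical method. Their algorithm removes one variable at a time, in an order called a \emph{path}, and produces a triangular max-linear model. If the path is not exact, the model is meant to preserve the off-diagonal entries at the cost of a larger diagonal, so that the resulting probabilities err on the safe side. They observe that exact paths become difficult to find as $d$ grows. This raises three questions. Can an exact path be found efficiently when there is one? How accurate can an efficient approximate decomposition be? And if the TPDM contains enough information to determine a failure probability, can that probability be extracted?

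Existing complexity results do not answer these questions. Dickinson and Gijben (2014) proved that membership in the completely positive cone is NP-hard, also with a tolerance that vanishes as $d$ grows. Jan{\ss}en, Neblung and Stoev (2023) proved that recognizing matrices of tail dependence coefficients $\chi_{jk}$ is NP-complete; see Pitowsky (1991) and Caprara et al.\ (2026) for the related correlation polyhedra. These results concern exact or nearly exact solutions, whereas a risk analyst would often accept a factor of two. Yuen, Stoev and Cooley (2020) study the range of risks compatible with given extremal coefficients. That range measures the loss of information, whereas we show that a difficulty remains when the range is a single point. In a similar spirit, Bresler, Gamarnik and Shah (2014) and Montanari (2015) showed that parameters of graphical models can be hard to recover from sufficient statistics.

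In this paper, we answer the three questions in the worst case, assuming $\mathrm P\ne\mathrm{NP}$. The best possible entrywise factor for an efficient decomposition is $d^{1-o(1)}$, whatever the number of max-linear factors (Theorem~\ref{thm:dec}). Exact paths cannot be found efficiently, and their existence does not help to keep the diagonal small (Theorem~\ref{thm:tri}). For maxima and sums, elementary inequalities give the best efficiently computable bounds up to a constant, even on matrices that determine the answer exactly (Theorem~\ref{thm:fail}). A polynomial loss persists when the true model is triangular (Theorem~\ref{thm:both}).

The proofs must write down the TPDM of a model without knowing the model. We do so by encoding a satisfying assignment of a Boolean formula so that pairs of components reveal nothing about it. This idea comes from zero-knowledge proofs (Kilian, Petrank and Tardos, 1997; Gur, O'Connor and Spooner, 2024). It was used for hardness of colouring by Feige and Kilian (1998), and for quantum marginal problems by Broadbent and Grilo (2022). For Theorem~\ref{thm:dec} we carry exact pair probabilities through the known proof of hardness for maximum clique (Feige et al., 1996; H{\aa}stad, 1999; Samorodnitsky and Trevisan, 2000; Zuckerman, 2007). The triangular results rest on a new construction, which extends a small perturbation of any TPDM to one with an exact path, without using a decomposition.

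Section~\ref{sec:back} fixes notation and records the elementary bounds. Section~\ref{sec:dec} treats decompositions and Section~\ref{sec:fail} treats failure probabilities. Section~\ref{sec:disc} discusses the scope of the results. All proofs are in the supplement that follows.

\section{Pairwise tail dependence and failure probabilities}\label{sec:back}

\subsection{The TPDM and max-linear models}

Write $[d]=\{1,\dots,d\}$. Let $X$ be regularly varying on $[0,\infty)^d$ with tail index $\alpha>0$, so that $n\PP[n^{-1/\alpha}X\in\cdot\,]$ converges vaguely to an exponent measure $\nu$. Let $H$ be the angular measure on $\{w\ge0:\sum_jw_j^\alpha=1\}$. Let $G$ be its image under $u_j=w_j^{\alpha/2}$, a finite measure on the non-negative part of the Euclidean unit sphere. The TPDM, as defined by Kiriliouk and Zhou (2022), is
\[
\Sigma=(\sigma_{jk})=\int uu^T\diff G(u).
\]
We assume $\sigma_{jj}>0$, and call the margins standardized if all $\sigma_{jj}=1$.

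A max-linear vector has components $\max_{l\le q}a_{jl}Z_l$, with $a_{jl}\ge0$ and independent Fr\'echet$(\alpha)$ variables $Z_l$. Its TPDM is $BB^T$, where $B=(a_{jl}^{\alpha/2})$. With standardized margins, its tail dependence coefficients are $\chi_{jk}=\sum_l\min(a_{jl}^\alpha,a_{kl}^\alpha)$. By Carath\'eodory's theorem, every TPDM is that of a max-linear vector with $q\le d^2$.

A \emph{path} is an ordering of $[d]$. It is \emph{exact} for a positive definite matrix if the Cholesky factor in that order is non-negative. In that case the algorithm of Kiriliouk and Zhou returns this factor. We call $\Sigma$ \emph{triangular} if it is positive definite and has an exact path. Equivalently, it is the TPDM of a max-linear model whose coefficient matrix is, after reordering, lower triangular with positive diagonal.

Inequalities $\le$ between matrices are entrywise. Following Kiriliouk and Zhou, $\Sigma\preceq\Sigma'$ means that $\Sigma'-\Sigma$ is diagonal and non-negative.

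\subsection{Two failure regions}

For a non-empty $J\subseteq[d]$, define
\begin{align*}
\theta_J&=\nu\Big\{x:\max_{j\in J}x_j^\alpha/\sigma_{jj}>1\Big\}=\int\max_{j\in J}\frac{u_j^2}{\sigma_{jj}}\diff G(u),\\
\rho_J&=\nu\Big\{x:\sum_{j\in J}x_j>1\Big\}=\int\Big(\sum_{j\in J}u_j^{2/\alpha}\Big)^\alpha\diff G(u).
\end{align*}
When these regions are dilated by $t\to\infty$, their probabilities are asymptotic to $\theta_Jt^{-\alpha}$ and $\rho_Jt^{-\alpha}$. The number $\theta=\theta_{[d]}$ is the extremal coefficient. We say that $\Sigma$ \emph{determines} such a quantity if it has the same value for all regularly varying vectors with index $\alpha$ and TPDM $\Sigma$.

A \emph{$\lambda$-bound} for a number $\rho>0$ is a number in $[\rho,\lambda\rho]$. Up to rescaling, this is the same as a two-sided approximation within a factor $\sqrt\lambda$. Put
\[
\kappa(\alpha)=\begin{cases}1-\alpha,&0<\alpha\le1,\\(\alpha-1)(2-\alpha),&1\le\alpha\le2,\\ \alpha-2,&\alpha\ge2.\end{cases}
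\]
The following elementary facts are our benchmark.

\begin{prop}\label{prop:easy}
Let $\Sigma$ be a TPDM of order $d$.
\begin{enumerate}
\item The union bound $d$ is a $d$-bound for $\theta$.
\item Let $s_1=\sum_{j\in J}\sigma_{jj}$ and $s_2=\sum_{j,k\in J}\sigma_{jk}$. In the three ranges of $\alpha$, respectively, $s_1$, $s_1^{2-\alpha}s_2^{\alpha-1}$ and $d^{\alpha-2}s_2$ are $d^{\kappa(\alpha)}$-bounds for $\rho_J$.
\item If $\Sigma$ has unit diagonal, then $\Sigma'=\Sigma+(d-1)I$ has an explicit completely positive decomposition, and $\Sigma\preceq\Sigma'\le d\,\Sigma$.
\end{enumerate}
\end{prop}

Algorithms below are deterministic, and their inputs and outputs are rational numbers written in binary. To \emph{return a decomposition} of $\Sigma'$ means to return weights $c_l\ge0$ and vectors $b_l\ge0$ with $\Sigma'=\sum_lc_lb_lb_l^T$. It is \emph{NP-hard to distinguish} (a) from (b) if some polynomial-time map sends satisfiable formulas to instances of (a) and unsatisfiable formulas to instances of (b).

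\section{Hardness of decomposing the TPDM}\label{sec:dec}

\subsection{General max-linear models}

We first allow any number of factors, and a multiplicative error in every entry.

\begin{theorem}\label{thm:dec}
Fix $\eps\in(0,1)$. For symmetric $\Sigma\in[0,1]^{d\times d}$ with unit diagonal, it is NP-hard to distinguish the following cases.
\begin{enumerate}
\item[(a)] $\Sigma$ is both the TPDM and the matrix $(\chi_{jk})$ of a max-linear vector.
\item[(b)] No TPDM $\Sigma'$ satisfies $\Sigma\le\Sigma'\le d^{1-\eps}\Sigma$.
\end{enumerate}
Hence, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns, for every TPDM $\Sigma$ with unit diagonal, a decomposition of some $\Sigma'$ with $\Sigma\le\Sigma'\le d^{1-\eps}\Sigma$.
\end{theorem}

The exponent is optimal by Proposition~\ref{prop:easy}.

\begin{rem}
Matrices $(\chi_{jk})$ are completely positive (Embrechts, Hofert and Wang, 2016). Case (b) therefore also excludes every such matrix between $\Sigma$ and $d^{1-\eps}\Sigma$, and every positive multiple of one. Thus the theorem strengthens the NP-hardness results of both Dickinson and Gijben (2014) and Jan{\ss}en, Neblung and Stoev (2023).
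\end{rem}

\subsection{Triangular max-linear models}

One might hope that triangular models are easier, since only the order of the variables is unknown. The next proposition shows that the choice of an order can encode an arbitrary decomposition.

\begin{prop}\label{prop:ext}
Let $S\in[0,1]^{n\times n}$ be symmetric and rational, with $n\ge2$. Let $\delta\in(0,1)$ be rational and let $M\ge1$ be an integer. In time polynomial in $M$ and the lengths of $S$ and $\delta$, one can construct a symmetric rational matrix $\Sigma$ of order
\[
d=nM+O\big(n^3\log(n/\delta)\big)
\]
and disjoint sets $J_1,\dots,J_n\subseteq[d]$ of size $M$, such that:
\begin{enumerate}
\item $|\sigma_{ii'}-S_{jk}|\le3\delta$ for all $j,k\in[n]$, $i\in J_j$ and $i'\in J_k$;
\item if $S$ is completely positive, then $\Sigma$ is triangular.
\end{enumerate}
\end{prop}

The additional variables come mostly in triples that act as switches. The order in which a triple is removed selects one binary digit, and these digits specify a column of a decomposition of $S$.

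\begin{theorem}\label{thm:tri}
Fix $\eps\in(0,1)$. For symmetric matrices $\Sigma$ of order $d$, it is NP-hard to distinguish the following cases.
\begin{enumerate}
\item[(a)] $\Sigma$ is triangular.
\item[(b)] No TPDM $\Sigma'\succeq\Sigma$ satisfies $\sigma'_{jj}\le d^{1-\eps}\sigma_{jj}$ for all $j$.
\end{enumerate}
In particular, deciding whether a matrix is triangular is NP-complete. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns, for every triangular $\Sigma$, a decomposition of some $\Sigma'\succeq\Sigma$ with all $\sigma'_{jj}\le d^{1-\eps}\sigma_{jj}$.
\end{theorem}

The returned model need not be triangular or have $d$ factors. So the theorem covers every rule for selecting a path, as well as methods that do not use paths.

\section{Hardness of computing failure probabilities}\label{sec:fail}

An algorithm might compute a failure probability without fitting a model. To separate computation from loss of information, we require it to succeed only on genuine TPDMs that determine the answer.

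\begin{theorem}\label{thm:fail}
Assume $\mathrm P\ne\mathrm{NP}$.
\begin{enumerate}
\item There is a constant $c>0$ such that no polynomial-time algorithm returns a $cd$-bound for $\theta$ for every TPDM that determines $\theta$ and has sufficiently large order $d$.
\item For every rational $\alpha\in(0,\infty)\setminus\{1,2\}$ there is $c_\alpha>0$ such that no polynomial-time algorithm, given $\Sigma$ and $J$, returns a $c_\alpha d^{\kappa(\alpha)}$-bound for $\rho_J$ whenever $\Sigma$ is a TPDM that determines $\rho_J$ and has sufficiently large order $d$.
\end{enumerate}
\end{theorem}

Both factors are optimal up to a constant by Proposition~\ref{prop:easy}. Kiriliouk and Zhou (2022) observed that the sum region has a closed form in terms of $\Sigma$ when $\alpha\in\{1,2\}$. By the theorem, these are the only rational tail indices that permit even a constant-factor approximation in polynomial time.

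\begin{rem}
For the matrices in the proof, $G$ is concentrated on multiples of $0$--$1$ vectors. Each bivariate exponent measure then lives on the two axes and the diagonal, and can be read off from $\Sigma$. Hence the theorem still holds if the algorithm also receives all bivariate exponent measures.

By contrast, with standardized margins $\theta/d$ is the mean of $\max_ju_j^2\in[1/d,1]$ under $G/d$. By Chebyshev's inequality, $O(d/\eps^2)$ independent draws from $G/d$ estimate $\theta$ to relative error $\eps$ with probability $0.99$. The computational difficulty is created by the reduction to pairs.
\end{rem}

Our last result concerns the case in which the triangular model is correctly specified.

\begin{theorem}\label{thm:both}
Assume $\mathrm P\ne\mathrm{NP}$ and fix $\eps\in(0,1/3)$. Consider pairs $(\Sigma,J)$ such that $\Sigma$ is triangular and any two vectors with TPDM $\Sigma$ have values of $\theta_J$ within a factor $2$ of each other. No polynomial-time algorithm returns, for all such pairs of sufficiently large order $d$, a $d^{1/3-\eps}$-bound for one of these values.
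\end{theorem}

\section{Discussion}\label{sec:disc}

Methods based on the TPDM are usually questioned because pairs carry incomplete information. We have shown that information which is present can also be inaccessible. In the worst case, efficient algorithms do essentially no better than Proposition~\ref{prop:easy}. General accuracy guarantees therefore need assumptions beyond identifiability or triangularity, or access to more than pairs.

These are asymptotic worst-case statements with large constants. They do not contradict the good empirical performance reported by Kiriliouk and Zhou (2022) in dimensions up to $30$. The matrices of Proposition~\ref{prop:ext} are badly conditioned, and we do not settle the complexity of finding exact paths for well-conditioned matrices. We also do not know the optimal exponent in Theorem~\ref{thm:both}.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
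\appendix

\section{Proof of Proposition~\ref{prop:easy}}

Statement 1 follows from $1\le\theta\le d$.

For Statement 2, restrict $u$ to $J$ and put $r=2/\alpha$. Then $\rho_J$, $s_1$ and $s_2$ are the integrals of $\|u\|_r^2$, $\|u\|_2^2$ and $\|u\|_1^2$. The power mean inequalities give $\rho_J\le s_1\le d^{1-\alpha}\rho_J$ for $\alpha\le1$, and $s_2\le\rho_J\le d^{\alpha-2}s_2$ for $\alpha\ge2$. For $1\le\alpha\le2$ they give $s_1\le\rho_J$ and $s_2\le d^{2-\alpha}\rho_J$. In that range also $\|u\|_r\le\|u\|_2^{2-\alpha}\|u\|_1^{\alpha-1}$, so H\"older's inequality gives $\rho_J\le s_1^{2-\alpha}s_2^{\alpha-1}\le d^{\kappa(\alpha)}\rho_J$.

For Statement 3, let $e_j$ be the coordinate vectors. The matrix $\sum_{j<k}\sigma_{jk}(e_j+e_k)(e_j+e_k)^T$ has the required off-diagonal entries, and its diagonal entries are at most $d-1$. Add non-negative multiples of the $e_je_j^T$. \qed

\section{An encoding that hides the solution}\label{app:enc}

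The encoding uses additive secret sharing, with products expanded share by share, as in Ishai, Sahai and Wagner (2003) and Gur, O'Connor and Spooner (2024). We need its local distributions exactly, so we give the details.

Let $\phi$ be a 3CNF formula with three distinct variables in each clause. Some variables may be declared \emph{public}; the others are \emph{private}. Fix an odd integer $h\ge3$ and work in $\FF_2$. For a private variable $z_i$, introduce bits $z_{i,1},\dots,z_{i,h}$, called its shares. For a public variable, all the symbols $z_{i,a}$ denote the single bit $z_i$. In both cases the value of $z_i$ is recovered as $\sum_az_{i,a}$.

Write a clause $c$ as $\prod_{t=1}^3(z_{i_t}+b_t)=0$. Introduce a bit $r_{c,\{a,a'\}}$ for each edge of the complete graph on $[h]^3$. For each vertex $a=(a_1,a_2,a_3)$ impose the equation
\begin{equation}\label{eq:enc}
\sum_{a'\ne a}r_{c,\{a,a'\}}=\prod_{t=1}^3(z_{i_t,a_t}+b_t).
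\end{equation}
Each equation contains $h^3+2$ bits and has $2^{h^3+1}$ solutions in these bits, called \emph{local solutions}. Any $h-1$ equations can be solved for all values of the shares, because each contains an edge bit that occurs in none of the others.

\begin{lem}\label{lem:enc}
\leavevmode
\begin{enumerate}
\item If all equations of a clause hold, the recovered values satisfy that clause.
\item Suppose $z$ satisfies $\phi$. There is a random solution of all the equations, with the same public bits as $z$, which has the following property. For every set $E$ of at most $h-1$ equations, its restriction to the bits in $E$ is uniform among the solutions of $E$ with those public bits.
\end{enumerate}
\end{lem}

\begin{proof}
Sum \eqref{eq:enc} over $a$. Each edge occurs twice on the left. As $h$ is odd, the right side sums to $\prod_t(z_{i_t}+b_t)$. This proves Statement 1.

For Statement 2, recall that on a connected graph, edge bits with prescribed sums at the vertices exist exactly when the prescribed values sum to zero. Choose the shares of each private variable uniformly subject to their sum, independently over variables. Then choose the edge bits uniformly among the solutions, which exist because $z$ satisfies $\phi$.

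The set $E$ contains at most $h-1$ shares of each private variable, so these shares are independent and uniform. Given all shares, the edge bits in $E$ are uniform on the projection of an affine space. We claim that this projection contains every solution of $E$. Fix such a solution and a clause, and let $I$ be the set of its vertices whose equations lie in $E$. All edges meeting $I$ have been assigned. The remaining equations prescribe vertex sums on the non-empty complete graph on $[h]^3\setminus I$. The sum of the edges leaving $I$ equals the sum over $I$ of the right sides of \eqref{eq:enc}. Hence the prescribed values sum to zero, and the solution extends.

Finally, the number of solutions of $E$ in the edge bits does not depend on the shares, since they form a coset of a fixed subspace. The joint distribution is therefore uniform.
\end{proof}

\section{Proof of Theorem~\ref{thm:dec}}

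We use four published results.

\begin{enumerate}
\item[(F1)] \emph{The PCP theorem with bounded occurrences} (Arora et al., 1998; Feige, 1998). Consider 3CNF formulas with three distinct variables per clause and exactly five occurrences per variable. For some $\gamma>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\gamma$ of the clauses.

\item[(F2)] \emph{Parallel repetition} (Raz, 1998). If a two-player one-round game has value at most $v<1$, its $T$-fold parallel repetition has value at most $v_*^T$. Here $v_*<1$ depends only on $v$ and the numbers of possible answers.

\item[(F3)] \emph{Strong dispersers} (Zuckerman, 2007). For each $\delta>0$ there is $C_\delta$ with the following property. For each fixed $s\in(0,1/2)$ and all large $n$ there is a polynomial-time computable map $\Gamma:[2^n]\times[t]\to[2^{n'}]$ with $n'=\Omega(n)$ and $t\le C_\delta n/\log_2(1/s)$. For any $U_1,\dots,U_t\subseteq[2^{n'}]$, each of density less than $s$, at most $2^{\delta n}$ indices $j$ satisfy $\Gamma(j,i)\in U_i$ for all $i$.

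\item[(F4)] \emph{The inequality of Motzkin and Straus (1965).} If a graph has clique number $\omega$ and its complement has adjacency matrix $N$, then $(\one^Tu)^2\le\omega\,u^T(I+N)u$ for all $u\ge0$. Hence every completely positive $\Sigma'$ satisfies $\one^T\Sigma'\one\le\omega\operatorname{tr}((I+N)\Sigma')$.
\end{enumerate}

The \emph{graph} of a symmetric matrix joins two distinct indices when their entry is positive.

\begin{lem}\label{lem:gap}
Fix $\delta\in(0,1)$. For symmetric $\Sigma\in[0,1]^{d\times d}$ with unit diagonal and $d$ larger than any given constant, it is NP-hard to distinguish the following cases.
\begin{enumerate}
\item[(a)] $\sigma_{jk}=\PP[A_j\cap A_k]/\PP[A_1]$ for equiprobable events $A_1,\dots,A_d$.
\item[(b)] $\one^T\Sigma\one\ge d^{2-\delta}$, and the graph of $\Sigma$ has clique number at most $d^\delta$.
\end{enumerate}
\end{lem}

\begin{proof}
Choose an integer $k\ge5$ with $C_\delta(2k+2)\le\delta(k^2-2k-5)$. Put
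\[
h=2k+1,\qquad\zeta=\frac1{2k^2},\qquad p=2^{-2k-2}.
\]
Take $\phi$ from (F1) and apply Section~\ref{app:enc} with no public variables.

\emph{Step 1: a game.} Choose a uniform equation and a uniform bit in it. One player receives the equation and answers with a local solution. The other receives the bit and answers with its value. They win if they agree. If $\phi$ is unsatisfiable, Lemma~\ref{lem:enc} bounds the value by $1-\gamma/(h^3(h^3+2))$. By (F2) we can fix a constant $T$ such that the $T$-fold game then has value at most $4\zeta2^{-2k^2}$.

In the repeated game the questions are a $T$-tuple $W$ of equations and a $T$-tuple $V$ of bits. Let $L_W$ be the set of answers to $W$.

\emph{Step 2: a matrix of pair probabilities.} We use the test of Samorodnitsky and Trevisan (2000). Draw $V$. Given $V$, draw $W_1,\dots,W_k$ independently from the conditional law of $W$. Let $\pi_j:L_{W_j}\to\FF_2^T$ be restriction to $V$. For $i,j\in[k]$, independently draw uniform functions $f_i:\FF_2^T\to\{\pm1\}$ and $g_j:L_{W_j}\to\{\pm1\}$, and functions $\mu_{ij}:L_{W_j}\to\{\pm1\}$ whose values are independently $-1$ with probability $\zeta$. Put
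\[
g_{ij}=(f_i\circ\pi_j)\,g_j\,\mu_{ij}.
\]
Every bit lies in $2$ or $5h^2$ equations. So all these choices can be generated by one uniform draw from a set of polynomial size. Call the elements of this set \emph{tests}. A test makes the $k^2$ \emph{demands} $(W_j,g_{ij})$. A demand $(W,g)$ is met by $\ell\in L_W$ if $g(\ell)=1$.

Two tests $x,y$, possibly equal, use at most $2k=h-1$ equations in each of the $T$ positions. Independently in each position, draw a uniform solution of those equations. This gives an answer to each $W$ used by $x$ or $y$. Let $B_{xy}$ be the probability that all their demands are met. It can be computed exactly by enumeration, whether or not $\phi$ is satisfiable.

For a single test the answers $\ell_1,\dots,\ell_k$ agree on $V$. Its demands are met if all $f_i(\pi_1\ell_1)$, $g_j(\ell_j)$ and $\mu_{ij}(\ell_j)$ equal $1$. So the average of $B_{xx}$ is at least $2^{-2k}(1-\zeta)^{k^2}\ge2p$. The set $\mathcal X=\{x:B_{xx}\ge p\}$ therefore contains at least a fraction $p$ of the tests.

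\emph{Step 3: cliques are small if $\phi$ is unsatisfiable.} This step follows H{\aa}stad and Wigderson (2003). Let $K\subseteq\mathcal X$ be a clique in the graph of $B$. Its tests cannot demand both $(W,g)$ and $(W,-g)$. Hence there are odd functions $F_W:\{\pm1\}^{L_W}\to\{\pm1\}$ with $F_W(g)=1$ for every demand made in $K$. Put $\Delta_{ij}=F_{W_j}(g_{ij})$. The fraction of all tests that lie in $K$ is at most
\begin{equation}\label{eq:expand}
\EE\prod_{i,j}\frac{1+\Delta_{ij}}2=2^{-k^2}\sum_{D\subseteq[k]^2}\EE\prod_{(i,j)\in D}\Delta_{ij}.
\end{equation}

Consider a non-empty $D$. By symmetry we may assume $(1,1)\in D$. Condition on everything except $f_1,g_1,\mu_{11}$. The product then equals $\Delta_{11}\Phi(f_1)\Psi(g_1)$, where $\Phi$ collects the terms with $i=1$, $j>1$, and $\Psi$ the terms with $i>1$. Use hats for Fourier coefficients with respect to the characters $g\mapsto\prod_{\ell\in\beta}g(\ell)$. The conditional expectation is
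\[
\sum_{\beta\subseteq L_{W_1}}\hat F_{W_1}(\beta)\,\hat\Phi(\beta^*)\,\hat\Psi(\beta)\,(1-2\zeta)^{|\beta|},
\]
where $\beta^*$ is the set of points with an odd number of $\pi_1$-preimages in $\beta$. Since $F_{W_1}$ is odd, only sets $\beta$ of odd size contribute, and for them $\beta^*\ne\emptyset$. We have $\sum_\beta\hat\Psi(\beta)^2=1$ and $(1-2\zeta)^{2|\beta|}\le1/(4\zeta|\beta|)$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:decode}
\Big(\EE\prod_{(i,j)\in D}\Delta_{ij}\Big)^2\le\frac1{4\zeta}\,\EE\sum_{|\beta|\text{ odd}}\frac{\hat F_{W_1}(\beta)^2\,\hat\Phi(\beta^*)^2}{|\beta|}.
\end{equation}

The last expectation is at most the value of the repeated game, as the following strategies show. The first player, given $W_1$, draws $\beta$ with probability $\hat F_{W_1}(\beta)^2$ and answers with a uniform element of it. The second, given $V$, privately samples $(W_j,g_j,\mu_{1j})_{j>1}$, which determines $\Phi$. This player draws a set $A$ with probability $\hat\Phi(A)^2$ and answers with an element of $A$, or arbitrarily if $A$ is empty. When $A=\beta^*$, they win with probability at least $1/|\beta|$.

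Thus \eqref{eq:decode} is at most $2^{-2k^2}$, and \eqref{eq:expand} is at most $2^{1-k^2}$. Consequently
\begin{equation}\label{eq:clique}
|K|\le2^{2k+3-k^2}|\mathcal X|.
\end{equation}

\emph{Step 4: amplification.} On $\mathcal X$ put $B'_{xx}=p$ and $B'_{xy}=p^2B_{xy}/(B_{xx}B_{yy})$ for $x\ne y$. Apply (F3) with $s=2^{2k+5-k^2}$, taking $n=O(\log|\mathcal X|)$ sufficiently large and with $2^{n'}\ge|\mathcal X|$. Compose $\Gamma$ with reduction modulo $|\mathcal X|$, whose fibres have size at most $2^{n'+1}/|\mathcal X|$. This gives tests $x(j,i)\in\mathcal X$. With $d=2^n$, define
\[
\sigma_{jj'}=\prod_{i=1}^t\frac{B'_{x(j,i),x(j',i)}}p,\qquad j,j'\in[d].
\]
This matrix has unit diagonal and is computable in polynomial time. Our choice of $k$ gives $p^t\ge d^{-\delta}$.

Suppose $\phi$ is satisfiable. Use an independent random solution from Lemma~\ref{lem:enc} in each of the $T$ positions. The events that the demands of $x$ are met then have pair probabilities $B_{xy}$. Intersect the event of $x$ with an independent event of probability $p/B_{xx}$, to obtain pair probabilities $B'_{xy}$. Take $t$ independent copies of this family. Let $A_j$ be the event that, for every $i$, the event of $x(j,i)$ occurs in copy $i$. Then $\PP[A_j]=p^t$ and (a) holds. Moreover, by Jensen's inequality,
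\begin{equation}\label{eq:check}
\Sigma\in[0,1]^{d\times d},\qquad\one^T\Sigma\one\ge d^2p^t\ge d^{2-\delta}.
\end{equation}

Suppose $\phi$ is unsatisfiable, and let $K$ be a clique in the graph of $\Sigma$. For each $i$, the set $\{x(j,i):j\in K\}$ is a clique in the graph of $B$. By \eqref{eq:clique}, its preimage in $[2^{n'}]$ has density less than $s$. So $|K|\le d^\delta$ by (F3).

The reduction outputs $\Sigma$ if \eqref{eq:check} holds. Otherwise $\phi$ is unsatisfiable, and it outputs $I$ plus the adjacency matrix of the complete bipartite graph with parts of size $d/2$. This matrix satisfies (b) once $d^\delta\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dec}]
Apply Lemma~\ref{lem:gap} with $\delta=\eps/3$. In case (a), take one factor for each atom $\Omega_l$ of the algebra generated by the events. Set $a_{jl}^\alpha=\PP[\Omega_l]/\PP[A_1]$ if $\Omega_l\subseteq A_j$, and $a_{jl}=0$ otherwise. Both the TPDM and $(\chi_{jk})$ equal $\Sigma$.

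In case (b), a TPDM with $\Sigma\le\Sigma'\le d^{1-\eps}\Sigma$ has the same zeros as $\Sigma$. Then (F4) gives
\[
d^{2-\delta}\le\one^T\Sigma'\one\le d^\delta\operatorname{tr}\Sigma'\le d^{2-2\delta},
\]
a contradiction. The last assertion follows because a proposed decomposition can be checked in polynomial time.
\end{proof}

\section{Proofs for triangular models}

\begin{proof}[Proof of Proposition~\ref{prop:ext}]
Put
\[
R_0=S+\delta(I+\one\one^T),\qquad q=n^2,\qquad\tau=\frac\delta{16n^4},\qquad\gamma=\frac\tau{6n^2}.
\]
Let $L$ be the least integer with $\Lambda:=2^L\gamma\ge2n/\delta$, so $L=O(\log(n/\delta))$. The \emph{grid} consists of the vectors $\lambda\in\mathbb R^n$ with
\begin{equation}\label{eq:grid}
\lambda_j=-\Lambda+\sum_{b=0}^L\epsilon_{jb}2^b\gamma,\qquad\epsilon_{jb}\in\{0,1\}.
\end{equation}

\emph{Step 1: a decomposition described by grid points.} Suppose $S=\sum_{s=1}^qa_sa_s^T$ with $a_s\ge0$; then $a_s\in[0,1]^n$. We construct grid points $\lambda_1,\dots,\lambda_q$ such that
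\begin{equation}\label{eq:cs}
c_s=\frac{R_{s-1}\lambda_s}{\sqrt{1+\lambda_s^TR_{s-1}\lambda_s}},\qquad R_s=R_{s-1}-c_sc_s^T
\end{equation}
satisfy $\|c_s-a_s-\tau\one\|_\infty\le\tau/2$. This bound implies that $c_s$ has positive entries, and that $c_sc_s^T$ is within $4\tau$ of $a_sa_s^T$ entrywise. As long as it holds,
\begin{equation}\label{eq:Rs}
R_s=\sum_{r>s}a_ra_r^T+\delta(I+\one\one^T+E_s),\qquad\max_{j,k}|(E_s)_{jk}|\le\frac1{4n^2}.
\end{equation}
In particular $\|E_s\|\le1/(4n)$ in operator norm, $R_s$ has positive entries, and its eigenvalues lie in $[3\delta/4,3n]$.

Given $R_{s-1}$, put $v=a_s+\tau\one$ and $P=R_{s-1}-vv^T$. The same estimate shows that the eigenvalues of $P$ are at least $3\delta/4$. The vector
\[
\lambda^*=P^{-1}v\big/\sqrt{1+v^TP^{-1}v}
\]
has norm at most $2n/\delta$, and substituting it in \eqref{eq:cs} gives $c_s=v$. Since $x\mapsto x/\sqrt{1+\|x\|_2^2}$ is $1$-Lipschitz, the map $\lambda_s\mapsto c_s$ is $3n$-Lipschitz. Rounding $\lambda^*$ to the grid changes $c_s$ by at most $3n^{3/2}\gamma\le\tau/2$. This completes the induction.

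We also need that all successive Schur complements of $R_q$ have positive entries. After $l<n$ eliminations, the Schur complement of $I+\one\one^T$ is $K=I+\one\one^T/(l+1)$. By \eqref{eq:Rs}, $R_q/\delta$ lies between the matrices $(1\pm\frac1{4n})(I+\one\one^T)$ in the positive semi-definite order. Schur complementation preserves this order. So the Schur complement of $R_q/\delta$ differs from $K$ in entry $(j,k)$ by at most $\sqrt{K_{jj}K_{kk}}/(4n)\le1/(2n)$. This is less than $1/(l+1)$.

\emph{Step 2: the matrix.} We define $\Sigma$ as a Gram matrix depending on a parameter $\eta>0$. Its definition does not use the $a_s$ or the $\lambda_s$.

There are \emph{switch indices} $i=(s,j,b)$, with $s\in[q]$, $j\in[n]$ and $0\le b\le L$, and \emph{copy indices} $i=(j,l)$, with $j\in[n]$ and $l\in[M]$. In both cases write $j(i)=j$. Take three mutually orthogonal families of vectors:
\begin{itemize}
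\item $X_1,\dots,X_n$, with Gram matrix $R_0$;
\item one vector $\xi_i$ for each index, with Gram matrix $I+\one\one^T$;
\item orthonormal vectors $f_i,f_i'$ for each switch index and $g_s,e_s$ for each $s\in[q]$.
\end{itemize}
Put $Y=\sum_jX_j$ and $V_i=X_{j(i)}+\eta(\xi_i+Y)$. Let $\Sigma(\eta)$ be the Gram matrix of the following list:
\begin{itemize}
\item the $X_j$, and the $V_i$ for the copy indices;
\item for each switch index, the three vectors
\[
x_i=f_i+\eta V_i,\qquad x_i'=f_i'+\eta V_i,\qquad x_i''=f_i+f_i'+\eta V_i;
\]
\item for each $s\in[q]$, the two vectors
\[
y_s=g_s+\eta\Lambda Y,\qquad p_s=g_s+\eta e_s+\sum_{j,b}2^b\gamma\,x_{(s,j,b)}.
\]
\end{itemize}
The order of $\Sigma(\eta)$ is as claimed. Its entries are explicit polynomials in $\eta$, of degree at most $4$, with rational coefficients. We use the same polynomials when $R_0$ is not positive semi-definite. Let $J_j$ index the copies $V_{(j,l)}$. Expanding $\ip{V_i}{V_{i'}}$ gives Statement 1 whenever $\eta\le\delta/(11n^2)$.

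\emph{Step 3: an exact path for small $\eta$.} Assume that $S$ is completely positive. At any stage of the elimination, let $\bar v$ be the \emph{residual} of $v$: its projection on the orthogonal complement of the vectors already eliminated. A path is exact, and the matrix is positive definite, if each eliminated vector has a non-zero residual whose inner products with all remaining residuals are non-negative. We call such an elimination \emph{admissible}. Limits below are for $\eta\downarrow0$, with everything else fixed.

Call the $\bar X_j$ and $\bar V_i$ the \emph{core residuals}. Call one of $f_i,f_i',g_s,e_s$ \emph{untouched} if it is orthogonal to all eliminated vectors. An untouched vector is its own residual and is orthogonal to every core residual. We proceed in rounds $s=1,\dots,q$. In round $s$, until $y_s$ is eliminated, we maintain two properties.
\begin{enumerate}
\item[(i)] The Gram matrix of the $\bar X_j$ tends to $R_{s-1}$.
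\item[(ii)] The residual of every remaining vector is a non-negative combination of core residuals and untouched vectors.
\end{enumerate}
Both hold at the start. Since $\bar V_i=\bar X_{j(i)}+O(\eta)$ and $R_{s-1}$ has positive entries, they imply that all remaining residuals have non-negative inner products for small $\eta$.

Let $\epsilon_{jb}$ be the digits of $\lambda_s$ in \eqref{eq:grid}. Treat each switch $i=(s,j,b)$ in turn.
\begin{itemize}
\item If $\epsilon_{jb}=0$, eliminate $x_i$. Then $\bar x_i''=f_i'$. Eliminate $x_i''$. This leaves $\bar x_i=0$ and $\bar x_i'=\eta\bar V_i$.
\item If $\epsilon_{jb}=1$, eliminate $x_i'$. Then $\bar x_i''=f_i$. Eliminate $x_i''$. This leaves $\bar x_i=\eta\bar V_i$.
\end{itemize}
Each eliminated residual is an untouched unit vector plus $O(\eta)$. So it is non-zero, and its elimination changes inner products of core residuals by $O(\eta^2)$. Thus (i) persists. The displayed residuals show that (ii) holds after each elimination, also for $p_s$.

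Next eliminate $y_s$. This is admissible for the same reasons, and it preserves (i). It preserves (ii) for every vector except $p_s$. Now $\bar g_s=-\eta\Lambda\bar Y$, so
\[
\frac{\bar p_s}\eta=e_s-\Lambda\bar Y+\sum_{j,b}\epsilon_{jb}2^b\gamma\,\bar V_{(s,j,b)}=e_s+\sum_j(\lambda_s)_j\bar X_j+O(\eta).
\]
By \eqref{eq:cs}, the inner products of $\bar p_s/\|\bar p_s\|$ with the core residuals tend to entries of $c_s$, which are positive. Also, $\bar p_s$ is orthogonal to the untouched vectors of later rounds. So eliminating $p_s$ is admissible. Afterwards the Gram matrix of the $\bar X_j$ tends to $R_s$, and (i) and (ii) hold for the next round.

After round $q$, the remaining residuals are the $\bar X_j$ and one positive multiple of each $\bar V_i$. Now eliminate $X_1,\dots,X_n$ in this order. The norms of their residuals have positive limits, because $R_q$ is positive definite. Every normalized residual eliminated up to the end of this stage is a bounded combination of untouched vectors and core residuals. By induction, its projection on the span of the $\xi_i$ is $O(\eta)$. Hence $\bar\xi_i=\xi_i+O(\eta)$ and $\ip{\bar\xi_i}{\bar X_l}=O(\eta)$ throughout.

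Consider the elimination of $X_l$. By Step 1, $\ip{\bar X_j}{\bar X_l}$ has a positive limit for every $j\ge l$. So does $\ip{\bar V_i}{\bar X_l}$ if $j(i)\ge l$. If $j(i)<l$, then
\[
\eta^{-1}\ip{\bar V_i}{\bar X_l}=\ip{\bar\xi_i}{\bar X_l}+\sum_{j\ge l}\ip{\bar X_j}{\bar X_l},
\]
which also has a positive limit. So these eliminations are admissible.

What remains is one positive multiple of each $\bar\xi_i$. The Gram matrix of the $\bar\xi_i$ tends to $I+\one\one^T$, whose successive Schur complements have positive entries. Any order completes the path. We have found a path, not depending on $\eta$, along which every elimination is admissible for all sufficiently small $\eta>0$.

\emph{Step 4: choosing $\eta$.} Entries of Schur complements are ratios of minors. So admissibility along a given path depends only on the signs of the minors of $\Sigma(\eta)$. Clear the denominators of all coefficients, and let $K_0\ge1$ be an integer bounding the sum of the absolute coefficients of each entry. Every minor is then an integer polynomial in $\eta$ with coefficients bounded by $K_1=d!\,K_0^d$. Such a polynomial either vanishes identically or has the sign of its lowest non-zero coefficient throughout $(0,1/(2K_1+2)]$. Take
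\[
\eta=\min\{1/(2K_1+2),\ \delta/(11n^2)\}.
\]
This number has polynomial length, and $\Sigma=\Sigma(\eta)$ satisfies both statements.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tri}]
Let $S$, of large order $n$, be an instance of Lemma~\ref{lem:gap} with exponent $1/4$. Apply Proposition~\ref{prop:ext} with $\delta=1/(3n)$ and $M=n^{\lceil3/\eps\rceil}$. For large $n$ we have $d\le2nM$, and hence $d^{1-\eps}\le M$. In case (a) of the lemma, $S$ is completely positive, so $\Sigma$ is triangular.

In case (b), suppose that a TPDM $\Sigma'\succeq\Sigma$ has $\sigma'_{ii}\le M\sigma_{ii}$ for all $i$. The matrix of block averages
\[
S'_{jk}=M^{-2}\sum_{i\in J_j}\sum_{i'\in J_k}\sigma'_{ii'}
\]
is completely positive. All its entries satisfy $S'_{jk}\ge S_{jk}-1/n$. Off the diagonal, $S'_{jk}\le S_{jk}+1/n$. On the diagonal, $S'_{jj}\le2(1+1/n)\le4$. Applying (F4) to the graph of $S$ gives $n^{7/4}-n\le n^{1/4}(4n+n)$, which is false for large $n$.

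A proposed path can be checked by exact Gaussian elimination, and a proposed decomposition by multiplication. This gives the remaining assertions.
\end{proof}

\section{Proofs for failure probabilities}

Let $\psi(z_1,\dots,z_N)$ be a Boolean formula. Say that $\psi$ \emph{forces} $b\in\{0,1\}$ if it is satisfiable and all its satisfying assignments have $z_1=b$. Suppose a polynomial-time procedure outputs $b$ whenever $\psi$ forces $b$, and an arbitrary bit otherwise. Substituting its output for $z_1$ preserves satisfiability. Repeating this and checking the final assignment decides satisfiability. This reduction to a promise problem is in the style of Even, Selman and Yacobi (1984). It suffices to construct such a procedure from the algorithms in question, which we stop at their time bound on all inputs.

\subsection{The construction}

Let $m$ be a sufficiently large odd integer, at least the length of $\psi$ and of the same order. Let $2\le s\le m$ be an integer. For $y\in\{0,1\}^m$ write $|y|=\sum_jy_j$. Define exchangeable laws $\mu_0,\mu_1$ by
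\[
\mu_0(|y|=s)=\frac1s,\qquad\mu_1(|y|=1)=\frac{m-s}{m-1},\qquad\mu_1(|y|=m)=\frac{s-1}{m(m-1)},
\]
with the remaining mass at $y=0$. Both have $\EE|y|=1$ and $\EE|y|(|y|-1)=s-1$. So they have the same bivariate margins, and $\PP[y_j=1]=1/m$.

Consider the following condition on $(z,y)$:
\begin{equation}\label{eq:cond}
\psi(z)\text{ holds},\qquad|y|\in\{0,s\}\text{ if }z_1=0,\qquad|y|\in\{0,1,m\}\text{ if }z_1=1.
\end{equation}
A binary tree of adders computes $|y|$ with $O(m)$ gates, so a circuit of size $O(m)$ checks \eqref{eq:cond}. Convert it to a 3CNF formula $\phi$ with $O(m)$ clauses by introducing a variable for each gate. Declare only $y_1,\dots,y_m$ public. Copy each of them into a private variable before use, and pad short clauses with new private variables. Then each clause has three distinct variables, at most one of which is public. Every $y_j$ occurs in a clause, and some clause has no public variable.

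Apply Section~\ref{app:enc} with $h=3$. Take one coordinate for each $j\in[m]$, and one for each pair $(e,\ell)$ of an equation and a local solution of it. The number $d$ of coordinates satisfies $m\le d\le C_0m$ for an absolute constant $C_0$. A solution $\omega$ of all the equations defines $\xi(\omega)\in\{0,1\}^d$, where $\xi_j=y_j$, and $\xi_{e,\ell}=1$ exactly when $\omega$ restricts to $\ell$ on $e$.

Suppose $z$ satisfies $\psi$. Draw $y$ from $\mu_{z_1}$, extend $(z,y)$ to a satisfying assignment of $\phi$, and draw $\omega$ from Lemma~\ref{lem:enc}. Then
\begin{equation}\label{eq:Sigma}
\Sigma=\EE\,\xi(\omega)\xi(\omega)^T
\end{equation}
is a TPDM. Each entry involves at most two equations and at most two public bits. By Lemma~\ref{lem:enc}, it can be computed from those equations and the common bivariate margins of $\mu_0$ and $\mu_1$. Hence $\Sigma$ does not depend on $z$ and is computable from $\psi$ in polynomial time. The same calculation defines $\Sigma$ when $\psi$ is unsatisfiable.

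We next describe all vectors with this TPDM. Put $t_e(u)=\sum_\ell u_{e,\ell}$, and for each $j\in[m]$ fix an equation $e_j$ containing $y_j$. Say that $(e,\ell)$ and $(e',\ell')$ \emph{conflict} if they disagree on a common bit. This includes the case $e=e'$, $\ell\ne\ell'$. Define the quadratic form
\[
Q(u)=\sum_{e,e'}\big(t_e(u)-t_{e'}(u)\big)^2+\sum_{\text{conflicts}}u_{e,\ell}u_{e',\ell'}+\sum_{j=1}^m\Big(u_j-\sum_{\ell:\,\ell(y_j)=1}u_{e_j,\ell}\Big)^2.
\]
It is non-negative for $u\ge0$, and it vanishes at each $\xi(\omega)$.

\begin{lem}\label{lem:rigid}
Let $\psi$ be satisfiable. For every unit vector $u\ge0$ there are a solution $\omega$ and $t\in[0,\sqrt d]$ such that $\|u-t\xi(\omega)\|_\infty\le4d^{3/2}\sqrt{Q(u)}$.
\end{lem}

\begin{proof}
Put $\tau=\sqrt{Q(u)}$. If $\tau\ge d^{-3/2}/4$, take $t=0$. Assume the contrary. Some coordinate of $u$ is at least $d^{-1/2}$, so every $t_e(u)$ is at least $d^{-1/2}-2\tau\ge d^{-1/2}/2$. Choose $\ell_e$ with $u_{e,\ell_e}\ge d^{-3/2}/2$. No two of these conflict, since their product exceeds $\tau^2$. They therefore define a solution $\omega$.

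For $\ell\ne\ell_e$, the conflict with $\ell_e$ gives $u_{e,\ell}\le2d^{3/2}\tau^2\le\tau$. Take $t=t_{e_1}(u)$. The first and third sums in $Q$ now give $\|u-t\xi(\omega)\|_\infty\le(d+2)\tau$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fail}}

Suppose $\psi$ forces $b$, and let $G$ belong to any vector with TPDM $\Sigma$. The integral of a quadratic form depends only on $\Sigma$, so \eqref{eq:Sigma} gives $\int Q\diff G=0$. By Lemma~\ref{lem:rigid}, $G$ is concentrated on the points $\xi(\omega)/\|\xi(\omega)\|_2$. Divide the mass of each such point by $\|\xi(\omega)\|_2^2$. This gives a measure $\PP'$ on solutions with $\EE'\xi\xi^T=\Sigma$. It is a probability measure, because the diagonal entries belonging to any one equation sum to $1$.

By Lemma~\ref{lem:enc} and \eqref{eq:cond}, every solution has $|y|\in\{0,s\}$ if $b=0$, and $|y|\in\{0,1,m\}$ if $b=1$. A distribution on at most three given points is determined by its first two moments. So $|y|$ has the same law under $\PP'$ as under $\mu_b$. The integrands defining $\theta$ and $\rho_J$ are homogeneous of degree two, so both quantities can be evaluated under $\PP'$.

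\emph{The extremal coefficient.} The diagonal entry at $(e,\ell)$ is $2^{-28}$ if $e$ has no public bit. Otherwise it is $2^{-27}/m$ or $2^{-27}(1-1/m)$, according as $\ell$ gives that bit the value $1$ or $0$. Thus $\max_i\xi_i^2/\sigma_{ii}$ equals $2^{28}$ when $y=0$, and $2^{27}m$ when $y\ne0$. Hence $\Sigma$ determines
\[
\theta=2^{28}\mu_b(y=0)+2^{27}m\,\mu_b(y\ne0).
\]
Take $s=(m+1)/2$. Then $\mu_0(y\ne0)\le2/m$ and $\mu_1(y\ne0)\ge1/2$. So $\theta\le2^{29}$ if $b=0$, and $\theta\ge2^{26}m$ if $b=1$. For $c<1/(8C_0)$, a $cd$-bound reveals $b$.

\emph{Sums.} With $J=[m]$, the matrix determines $\rho_J=\EE'|y|^\alpha$. For $b=0$ and $b=1$ this equals, respectively,
\[
\rho^{(0)}=s^{\alpha-1},\qquad\rho^{(1)}=\frac{m-s+(s-1)m^{\alpha-1}}{m-1}.
\]
We choose $s$ according to $\alpha$.
\begin{itemize}
\item For $\alpha<1$, take $s=(m+1)/2$. Then $\rho^{(0)}\le2m^{\alpha-1}$ and $\rho^{(1)}\ge1/2$.
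\item For $1<\alpha<2$, take $s=\lceil m^{2-\alpha}\rceil$. Then $\rho^{(0)}\ge m^{\kappa(\alpha)}$ and $\rho^{(1)}\le3$.
\item For $\alpha>2$, take $s=2$. Then $\rho^{(0)}=2^{\alpha-1}$ and $\rho^{(1)}\ge m^{\alpha-2}$.
\end{itemize}
In each case the two values differ by a factor at least a positive constant times $m^{\kappa(\alpha)}$. Since $d\le C_0m$, a $c_\alpha d^{\kappa(\alpha)}$-bound reveals $b$ if $c_\alpha$ is small enough. As $\alpha$ is a fixed rational number, $s$ can be computed and the comparison made in polynomial time. \qed

\subsection{Proof of Theorem~\ref{thm:both}}

Take $s=(m+1)/2$. Rename the matrix \eqref{eq:Sigma} as $S$ and its order as $n$, so that $m\le n\le C_0m$. Apply Proposition~\ref{prop:ext} with $M=1$ and $\delta=n^{-K}$, where the constant $K$ is chosen below. The resulting matrix $\Sigma$ has order $d=O(m^3\log m)$. Identify the singletons $J_1,\dots,J_n$ with the elements of $[n]$, and put $J=[m]$.

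Suppose $\psi$ forces $b$. Then $\Sigma$ is triangular. For any vector with TPDM $\Sigma$, let $G'$ be the measure belonging to its subvector on $[n]$. This subvector has a TPDM within $3\delta$ of $S$ entrywise. In particular, $G'$ has mass at most $4n$, and $\int Q\diff G'\le n^{O(1)}\delta$. Here and below, the implied exponents do not depend on $K$.

Define the quadratic forms
\[
P_0(u)=\frac1s\sum_{j\le m}u_j^2,\qquad P_1(u)=\frac{m+1}m\sum_{j\le m}u_j^2-\frac1m\Big(\sum_{j\le m}u_j\Big)^2.
\]
By \eqref{eq:cond}, $P_b(u)=\max_{j\le m}u_j^2$ at every multiple of every $\xi(\omega)$. Both functions are Lipschitz on $[0,\sqrt n]^n$ with constant $n^{O(1)}$. So Lemma~\ref{lem:rigid} gives
\[
\Big|\max_{j\le m}u_j^2-P_b(u)\Big|\le n^{O(1)}\sqrt{Q(u)}
\]
for all unit vectors $u\ge0$. Moreover, $\int P_b\diff G'$ is within $n^{O(1)}\delta$ of $\EE P_b(\xi(\omega))=\mu_b(y\ne0)$. By the Cauchy--Schwarz inequality,
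\[
\Big|\int\max_{j\le m}u_j^2\diff G'-\mu_b(y\ne0)\Big|\le n^{O(1)}\sqrt\delta.
\]

We have $|\sigma_{jj}-1/m|\le3\delta$ for $j\in J$, and $\mu_b(y\ne0)\ge1/m$. For a large enough constant $K$ it follows that
\[
\tfrac34\,m\,\mu_b(y\ne0)\le\theta_J\le\tfrac54\,m\,\mu_b(y\ne0).
\]
Thus all possible values of $\theta_J$ lie within a factor $2$ of each other. They are at most $5/2$ if $b=0$, and at least $3m/8$ if $b=1$. Since $d^{1/3-\eps}=o(m)$, a $d^{1/3-\eps}$-bound for any of them reveals $b$. \qed

\end{document}
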